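\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\bg}{\bar g}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\alt}{\mathrm{Alt}}
\newcommand{\supp}{\mathrm{supp}}

\title{Optimal Stopping Thresholds for Active Exploration\\ with Convex Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the smallest threshold at which the Chernoff statistic can reject a convex hypothesis about $K$ adaptively sampled Gaussian arms. For every convex set and every rate of forced exploration it is $\log(D(t)/\delta)$, up to a term of order $\log\log(D(t)/\delta)$, where $D(t)$ counts the vectors of orders of magnitude that occur in the polar set. The usual $\sqrt t$ forced exploration turns out to be critical. To test a ball against a tangent coordinate half-space, one term $\log\log t$ suffices at this rate, and $K$ such terms are necessary at any smaller power of $t$. For Signed Bandits, $K$ terms are necessary at every rate $t^\alpha$ with $\alpha<1$.
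\end{abstract}

\section{Introduction}

\citet{menard} gives an asymptotically optimal algorithm for deciding which of finitely many open convex sets contains the means of $K$ Gaussian arms. Like the algorithm of \citet{gk}, it draws every arm at least of order $\sqrt t$ times, and it stops by the rule of \citet{chernoff}. Its correctness rests on a maximal inequality that ignores both the shape of the sets and the forced exploration. In the version with the best constant \citep[Proposition~5]{menard}, the threshold grows like $K\log\log t$, up to a factor arbitrarily close to one. That paper describes the factor $K$ as optimal, by appeal to the law of the iterated logarithm under uniform sampling. However, uniform sampling only produces the factor one, in any dimension.

For a single arm, thresholds of this kind go back to \citet{rs}. For several arms, the sharpest general result we know is due to \citet{kk}: a multiple of $R\log\log t$ suffices if the alternatives are unions of sets that each involve only $R$ arms. This gives no gain for a set such as a ball, which involves every arm. Convex hypotheses are also studied by \citet{jk} and, with another statistic, by \citet{peak}. General first-order rates are studied by \citet{ds}, in the limit $\delta\to0$, where the growth of the threshold in $t$ plays no role.

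In this paper we prove matching upper and lower bounds for every convex set and every exploration rate. They show that the factor $K$ cannot be improved for Signed Bandits, one of the examples of \citet{menard}. They also show that it drops to one for all smooth hypotheses, and that this gain disappears when $\sqrt t$ is replaced by $t^{1/2-\varepsilon}$. In particular, and in contrast with the classical theory of likelihood ratios \citep{chernoff54}, the tangent cone does not determine the answer.

Two of our tools are borrowed. Empirical means are read backwards in time, as in \citet{rs} and \citet{mr}. The image of a set under coordinatewise logarithms is its \emph{amoeba}, see \citet{bergman} and \citet{gkz}, and our computation for polyhedra is close to the description of amoebas of linear spaces by chains of flats in \citet{ak}.

Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:scales} defines $D(t)$, and Section~\ref{sec:intuition} explains where it comes from. The two theorems are in Section~\ref{sec:main}, where they are deduced from four propositions. The appendices prove these propositions.

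\paragraph{Notation.} We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and the supremum norm, $\overline{\cS}$ for the closure of $\cS$, and $\log_+=\max(\log,0)$. The relation $f\asymp h$ means that $f/h$ is bounded above and below by positive constants. The constants $c_K$ and $x_0$ depend only on $K$, and $x_0$ is an integer.

\subsection{Problem description}\label{sec:problem}

There are $K\geq2$ arms, and arm $a$ gives independent $\mathcal N(\mu_a,1)$ rewards. Let $\hmu_{a,m}$ be the mean of its first $m$ rewards. A sampling rule draws each arm once and then chooses arms according to the past. After $t$ rounds the counts are $N_a(t)$ and the empirical means are $\hmu_a(t)=\hmu_{a,N_a(t)}$. The \emph{Chernoff statistic} against a set $C$ is
\[
Z_t(C)=\inf_{\lambda\in C}\sum_{a=1}^K N_a(t)\frac{(\hmu_a(t)-\lambda_a)^2}{2}\,.
\]

An Active Exploration problem is a finite family of disjoint nonempty open convex sets $\cS_i$, with union $\cS$. Let $\alt(\lambda)$ be the union of those $\cS_i$ that do not contain $\lambda$. Given a positive threshold $\beta$, the Chernoff rule stops at
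\[
\tau=\inf\big\{t\geq K:\ Z_t\big(\alt(\hmu(t))\big)\geq\beta(N(t),\delta)\big\}
\]
and returns an index that minimizes $Z_\tau(\cS_i)$. Throughout, $0<\delta\leq1/4$.

An \emph{exploration rate} is a nondecreasing function $g:[0,\infty)\to[0,\infty)$ such that $g(t)\leq t/(2K)$ and $g(t)/t$ is nonincreasing. We put $\bg=\max(1,g)$ and note that
\begin{equation}\label{eq:g}
\bg(ct)\leq c\,\bg(t)\quad(c\geq1),\qquad g(t+s)\leq g(t)+\frac{s}{2K}\quad(s\geq0)\,.
\end{equation}
A sampling rule is \emph{$g$-exploring} if $N_a(t)\geq g(t)$ for all $a$ and all $t\geq K$. The choice $g=0$ allows every rule. By Proposition~4 of \citet{menard}, the gradient ascent rule satisfies $N_a(t)\geq\max\{1,\sqrt t/(4K)-2K\}$. It is therefore $g$-exploring for $g(t)=\min(t,\sqrt t)/(10K^2)$.

We call a threshold \emph{$g$-safe} if, for every $\mu\in\cS$ and every $g$-exploring rule, the probability of stopping with a wrong answer is at most $\delta$. For fixed $\delta$, the number of iterated logarithms that the problem requires is
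\[
\kappa(g)=\inf_{\beta\ g\text{-safe}}\ \limsup_{n\to\infty}\frac{\bar\beta(n)}{\log\log n}\,,
\qquad \bar\beta(n)=\max_{N_1+\dots+N_K\leq n}\beta(N,\delta)\,.
\]

\subsection{Number of scales}\label{sec:scales}

The \emph{scale} of a vector $u\in\R^K$ is the integer vector $\sigma(u)$ with coordinates
\[
\sigma_a(u)=\Big\lfloor\log\max\big\{u_a^2,\ \bg(|u|_\infty^2)\big\}\Big\rfloor\,.
\]
It records the order of magnitude of each coordinate, down to a floor set by the exploration rate. For $U\subset\R^K$ let
\[
D(U,t)=\#\{\sigma(u):\ u\in U,\ |u|_\infty^2\leq t\}\,.
\]
From now on $C$ is a nonempty closed convex set different from $\R^K$. Its polar at $\mu\in C$ and its \emph{number of scales} are
\[
C_\mu^\circ=\{u:\ u\cdot(\lambda-\mu)\leq1\ \text{for all }\lambda\in C\}\,,\qquad
D_C(t)=\max_{\mu\in C}D(C_\mu^\circ,t)\,.
\]
The largest coordinate of $\sigma(u)$ is $\lfloor\log\max(1,|u|_\infty^2)\rfloor$, and the polar at a boundary point contains a half-line from the origin. Hence, for $t\geq K$,
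\begin{equation}\label{eq:range}
\max(1,\log t)\leq D_C(t)\leq(1+\log t)^K\,.
\end{equation}

\subsection{Intuition: why is $\sqrt t$ critical?}\label{sec:intuition}

This subsection is informal and is not used in the proofs. Take $C=\{\lambda_2\leq-\lambda_1^2\}$ and $\mu=0$. The noise on arm $a$ has size $N_a^{-1/2}$. Over the noise range of the first arm, the boundary of $C$ bends by $1/N_1$. If $N_1\gg\sqrt{N_2}$, the second arm cannot see this bend, and $C$ acts like a half-plane. If $N_1\ll\sqrt{N_2}$, then $C$ acts like a vertical half-line, and the deviations of both arms add up in $Z_t(C)$.

In the second case a sampling rule can leave arm~1 at an unusually large deviation and then wait for one on arm~2. It collects $\log\log t$ twice. Forced exploration at rate $\sqrt t$ is just enough to prevent this.

In general, each $u\in C_\mu^\circ$ defines a linear test against $C$ with an exponential tail. Vectors of the same scale define similar tests, so there are about $D_C(t)$ different tests, and a union bound costs $\log D_C(t)$. The harder point is that a sampling rule can attain this bound, although it can never return to an earlier value of a count.

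\section{Optimal Threshold}\label{sec:main}

\begin{theorem}\label{th:main}
Let $g$ be an exploration rate and put $\ell(t)=\log(D_C(t)/\delta)$.
\begin{itemize}
\item[(i)] For every $\mu\in C$ and every $g$-exploring rule,
\[
\PP_\mu\big(\exists t\geq K:\ Z_t(C)\geq\ell(t)+c_K\log\ell(t)\big)\leq\delta\,.
\]
\item[(ii)] For every $n\geq K$ there are $\mu\in C$ and a $g$-exploring rule such that
\[
\PP_\mu\big(\exists t\in[K,n]:\ Z_t(C)\geq\ell(n)-c_K\log\ell(n)\big)\geq3\delta\,.
\]
\end{itemize}
\end{theorem}

The constant $c_K$ does not depend on $C$, $g$, $n$ or $\delta$. For fixed $\delta$ the two bounds differ by $O(\log\log\log n)$. A remainder of order $\log\ell$ is unavoidable for $K\geq3$: if $C$ is a point, then $2Z_K(C)$ is chi-squared, which forces a term $(K/2-1)\log\log(1/\delta)$.

We now evaluate $D_C$. Call $C$ \emph{smooth} if it is a union of closed balls of one common positive radius. Call it \emph{round} if, in addition, each of its boundary points lies on the boundary of a ball that contains $C$. Balls and ellipsoids are round.

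\begin{proposition}[Examples]\label{prop:examples}
\leavevmode
\begin{itemize}
\item[(a)] If $C$ is smooth, then $D_C(n)=O(\Phi(n))$, where
\[
\Phi(n)=\sum_{k=0}^{\lfloor\log n\rfloor}\Big(1+\log_+\frac{e^{k/2}}{\bg(e^k)}\Big)^{K-1}.
\]
If $C$ is round and $\mu$ maximizes $\lambda_K$ over $C$, then $D_C(n)\asymp D(C^\circ_\mu\cap[0,\infty)^K,n)\asymp\Phi(n)$.
\item[(b)] Let $C$ be a polyhedron, and let $\Gamma$ be the cone generated by the outer normals of its constraints. Let $r$ be the greatest length of a chain $\emptyset\neq\supp(u^1)\subsetneq\dots\subsetneq\supp(u^r)$ with all $u^i\in\Gamma$. If $\bg(t)\asymp t^\alpha$ with $0\leq\alpha<1$, then $D_C(n)\asymp D(\Gamma,n)\asymp(\log n)^r$.
\end{itemize}
\end{proposition}

In (b), $r=1$ for a half-space, and $r=K$ for a point, an orthant or any polytope. The case of a point is the statistic of \citet[Proposition~5]{menard}. The factor $K$ in that inequality is thus indeed optimal, through unbalanced sampling.

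Theorem~\ref{th:main} concerns the rejection of a true hypothesis. The next result concerns the errors of the stopping rule itself.

\begin{theorem}\label{th:stop}
\leavevmode
\begin{itemize}
\item[(a)] In every Active Exploration problem, the threshold of Theorem~\ref{th:main}(i), with $\max_iD_{\overline{\cS}_i}$ in place of $D_C$, is $g$-safe. In particular, $\kappa(g)\leq1$ if all $\overline{\cS}_i$ are smooth and $\bg(t)\asymp\sqrt t$.
\item[(b)] Let $\cS_1$ be the interior of a round set and let $\cS_2=\{\lambda:\lambda_K>\sup_{\lambda'\in\cS_1}\lambda'_K\}$. Then
\[
\kappa(g)=\begin{cases}
1&\text{if }\bg(t)\asymp t^\alpha,\ 1/2\leq\alpha\leq1,\\
1+(K-1)\gamma&\text{if }\bg(t)\asymp\sqrt t\,e^{-(\log t)^\gamma},\ 0<\gamma<1,\\
K&\text{if }\bg(t)\asymp t^\alpha,\ 0\leq\alpha<1/2.
\end{cases}
\]
\item[(c)] For Signed Bandits, that is $\cS_1=(-\infty,0)^K$ and $\cS_2=(0,\infty)^K$, we have $\kappa(g)=K$ whenever $\bg(t)\asymp t^\alpha$ with $0\leq\alpha<1$.
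\item[(d)] Let $\cS_1\neq\R^K$ be any nonempty open convex set, $C$ its closure, and $\mu$ a boundary point. For each $g$ there is an open half-space $\cS_2$, disjoint from $\cS_1$, for which
\[
\kappa(g)\geq\limsup_{n\to\infty}\frac{\log D(C_\mu^\circ,n)}{\log\log n}\,.
\]
\end{itemize}
\end{theorem}

By \eqref{eq:range}, the threshold in (a) is at most $\log(1/\delta)+O(\log\log(1/\delta))+O(\log(1+\log t))$. The sample complexity analysis of \citet{menard} needs only a bound of this form. The gradient ascent algorithm therefore stays $\delta$-correct and asymptotically optimal with the new threshold.

The rest of this section proves both theorems. In Propositions~\ref{prop:upper} to~\ref{prop:robin} we assume that
\begin{equation}\label{eq:x}
n\geq K\quad\text{and}\quad x\text{ is an integer with }x\geq\max\{x_0,\ell(n)\}\,.
\end{equation}
In particular $\delta e^x\geq D_C(n)\geq\max(1,\log n)$. Since $\log\ell\geq\log\log4>0$, additive constants can be absorbed into $c_K\log\ell$.

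\subsection{$\delta$-correctness of the threshold}

The following inequality is proved in Appendix~\ref{app:upper}.

\begin{proposition}[Maximal inequality]\label{prop:upper}
For every $\mu\in C$ and every $g$-exploring rule,
\[
\PP_\mu\big(\exists t\in[K,n]:\ Z_t(C)\geq x+(4K+3)\log x\big)\leq\delta/x^2\,.
\]
\end{proposition}

For each integer $x\geq x_0$, apply it to the largest $n\geq K$ with $\ell(n)\leq x$, if there is such an $n$. The probabilities sum to at most $\delta$. A given time $t$ is covered by $x=\max\{x_0,\lceil\ell(t)\rceil\}$. This proves Theorem~\ref{th:main}(i).

For Theorem~\ref{th:stop}(a), let $\mu\in\cS_i$. If $\hmu(\tau)\in\cS_i$, the answer is $i$. So a wrong answer implies $\cS_i\subset\alt(\hmu(\tau))$, and then $Z_\tau(\overline{\cS}_i)$ is at least the threshold. This has probability at most $\delta$. The last claim of (a) follows from Proposition~\ref{prop:examples}(a), since $\Phi(n)\asymp\log n$ in that case.

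\subsection{Optimality of the threshold}

We use two sampling rules, both analyzed in Appendix~\ref{app:lower}.

\begin{proposition}[Search over scales]\label{prop:search}
Let $\mu\in C$ and $M=D(C_\mu^\circ\cap[0,\infty)^K,n)$. Suppose that $M\geq x^{6K}\log n$. Then there is a $g$-exploring rule for which, with $\PP_\mu$-probability at least $3\delta$, some $t\in[K,n]$ satisfies
\[
\hmu_a(t)>\mu_a\ \text{ for all }a\qquad\text{and}\qquad Z_t(C)\geq\log(M/\delta)-11K\log x\,.
\]
\end{proposition}

\begin{proposition}[Round robin]\label{prop:robin}
Let $\nu$ be a unit outer normal of $C$ at a boundary point $\mu$. Suppose that $z=\log((\log n)/\delta)-4\log x$ is nonnegative. Round-robin sampling is $g$-exploring and, with $\PP_\mu$-probability at least $3\delta$, some $t\in[K,n]$ satisfies $\nu\cdot(\hmu(t)-\mu)>0$ and $Z_t(C)\geq z$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
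Take $x=\max\{x_0,\lceil\ell(n)\rceil\}$. Suppose first that $D_C(n)\geq2^Kx^{6K}\log n$, and let $\mu$ attain $D_C(n)$. Some closed orthant carries at least $2^{-K}D_C(n)$ of the scales of $C_\mu^\circ$. Reflecting coordinates changes neither the scales nor the model, so we may assume that this is the positive orthant. Proposition~\ref{prop:search} gives the claim.

Otherwise, the number $z$ of Proposition~\ref{prop:robin} is at least $\ell(n)-K\log2-(6K+4)\log x$. We use that proposition if $z\geq0$, and the bound $Z_t(C)\geq0$ if $z<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stop}(b), (c) and (d)]
Consider two hypotheses, put $C=\overline{\cS}_1$, and let $\mu\in\overline{\cS}_1\cap\overline{\cS}_2$. For a fixed sampling rule, the probability of an event determined by the first $n$ rounds is continuous in the means. Approach $\mu$ from within $\cS_1$, and then from within $\cS_2$. For a $g$-safe threshold and a $g$-exploring rule, each of the two answers is then returned by time $n$ with $\PP_\mu$-probability at most $\delta$. Thus
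\begin{equation}\label{eq:two}
\PP_\mu(\tau\leq n)\leq2\delta\,.
\end{equation}
On the other hand, $\tau\leq n$ if some $t\in[K,n]$ has $\hmu(t)\in\cS_2$ and $Z_t(C)\geq\bar\beta(n)$. Take $x=\max\{x_0,\lceil\ell(n)\rceil\}$, which is $O(\log\log n)$. Comparing \eqref{eq:two} with the two propositions gives the following for fixed $\varepsilon>0$ and large $n$.
\begin{itemize}
\item[(A)] If $\cS_2$ is a half-space, then $\bar\beta(n)\geq\log\log n-O(\log\log\log n)$.
\item[(B)] If $\cS_2\supset\mu+(0,\infty)^K$ and $M\geq(\log n)^{1+\varepsilon}$, then $\bar\beta(n)\geq\log M-O(\log\log\log n)$.
\end{itemize}

In the three cases of (b), $\Phi(n)$ has order $\log n$, $(\log n)^{1+(K-1)\gamma}$ and $(\log n)^K$. The lower bounds follow from (A), (B) and Proposition~\ref{prop:examples}(a). The upper bounds follow from part (a) of the theorem, since a half-space is smooth.

In (c) take $\mu=0$. Then $C_\mu^\circ=\Gamma=[0,\infty)^K$, so $M\asymp(\log n)^K$ and (B) applies. The upper bound follows from (a) and \eqref{eq:range}.

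In (d), if the limsup equals one, take any supporting half-space at $\mu$ and use (A). Otherwise the intersection of $C^\circ_\mu$ with some closed orthant has the same limsup, and we may assume that this is the positive orthant. This intersection is closed, convex and unbounded, and it contains $0$. Hence it contains a half-line $\{s\nu:s\geq0\}$, and then $\nu\cdot(\lambda-\mu)\leq0$ on $C$. The half-space $\cS_2=\{\lambda:\nu\cdot(\lambda-\mu)>0\}$ contains $\mu+(0,\infty)^K$, so (B) applies along a subsequence.
\end{proof}

\section{Conclusion}

The price of rejecting a convex hypothesis under adaptive sampling is the logarithm of the number of scales of its polar. This settles how far the factor $K$ in the maximal inequality of \citet{menard} can be reduced for a given convex set. At the exploration rate of that paper, it can be reduced to one for smooth sets, and not at all for orthants and polytopes.

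Our lower bounds concern thresholds that are valid for all rules with a given exploration rate. A threshold designed for one particular sampling rule may be smaller. We have not optimized $c_K$, and we claim no numerical gain at practical horizons. Finally, the geometry of the other hypotheses can prevent a false rejection from becoming a wrong answer, as in Appendix~\ref{app:partition}. A formula for $\kappa(g)$ that covers every family of hypotheses remains to be found.

\appendix

\section{Examples}\label{app:examples}

The first two subsections prove Proposition~\ref{prop:examples}. In this appendix, constants may depend on $C$, $K$ and $g$.

\subsection{Smooth and round sets}

\paragraph{Upper bound.} Let $\mu$ lie in a ball of radius $\rho$ contained in $C$. Write $\mu$ as the center of this ball plus $p\rho\nu$, with $p\in[0,1]$ and $|\nu|=1$. If $u\in C_\mu^\circ$ and $s=|u|$, then $\rho(s-p\,u\cdot\nu)\leq1$. Since $(2p-1)u\cdot\nu\leq s$,
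\[
|u-s\nu|^2=2s(s-u\cdot\nu)\leq4s(s-p\,u\cdot\nu)\leq4s/\rho\,.
\]
Fix $k=\max_a\sigma_a(u)$ and a coordinate that attains this maximum. There is one scale with $k=0$. For $k\geq1$ we have $e^{k/2}\leq s\leq\sqrt{eK}\,e^{k/2}$ and $\bg(e^k)\leq\bg(|u|_\infty^2)\leq e\,\bg(e^k)$. In particular $|u_a-s\nu_a|\leq c\,e^{k/4}$, where $c$ depends only on $K$ and $\rho$.

Consider one of the other $K-1$ coordinates. If $|\nu_a|\geq2c\,e^{-k/4}$, then $|u_a|\asymp e^{k/2}|\nu_a|$, and $\sigma_a(u)$ takes $O(1)$ values. Otherwise $u_a^2=O(e^{k/2})$, and $\sigma_a(u)$ takes at most $O(1)+\log_+(e^{k/2}/\bg(e^k))$ values. Multiplying over these coordinates and summing over $k$ gives $D(C^\circ_\mu,n)=O(\Phi(n))$, uniformly in $\mu$.

\paragraph{Lower bound.} Let $C$ be round and let $\mu$ maximize $\lambda_K$. Because of the inner ball, the only unit outer normal at $\mu$ is the last basis vector. So $\mu$ is the top point of a ball of some radius $R$ that contains $C$. For $u=(u',s)$ with $s>0$,
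\[
\sup_{\lambda\in C}u\cdot(\lambda-\mu)\leq R(|u|-s)\leq\frac{R|u'|^2}{2s}\,.
\]
Let $c'=\min\{1,2/(KR)\}$ and let $k\leq\log n$ be a nonnegative integer. The polar contains every nonnegative $u$ with $u_K=e^{k/2}$ and $u_a^2\leq c'e^{k/2}$ for $a<K$. These vectors have $\sigma_K(u)=k$. Each other coordinate of $\sigma(u)$ ranges freely over at least $\max\{1,\log(c'e^{k/2}/\bg(e^k))\}$ values. Summing over $k$ gives at least a constant multiple of $\Phi(n)$ scales. \qed

\subsection{Polyhedra}

By linear programming duality, $u\cdot\lambda$ is bounded above on $C$ if and only if $u\in\Gamma$, and then its maximum is attained. So every $C_\mu^\circ$ is contained in $\Gamma$. Also $\Gamma$ is the union of the finitely many normal cones of $C$, each of which is contained in some $C_\mu^\circ$. Hence $D_C(n)\asymp D(\Gamma,n)$.

\paragraph{Upper bound.} The intersection of $\Gamma$ with a closed orthant has finitely many generators $w^1,\dots,w^p$. There are finitely many orthants and orderings, so it suffices to consider $u=\sum_is_iw^i$ with $s_1\geq\dots\geq s_p\geq0$. No cancellation occurs in this sum. Thus $|u_a|\asymp s_{i(a)}$, where $i(a)$ is the first index with $w^i_a\neq0$, and $u_a=0$ if there is none.

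The support of $w^1+\dots+w^i\in\Gamma$ grows strictly at each value of $i(\cdot)$, so there are at most $r$ such values. The corresponding integers $\lfloor\log\max(1,s_i)\rfloor$ each take $O(\log n)$ values, and together they determine $\sigma(u)$ up to $O(1)$ possibilities.

\paragraph{Lower bound.} Take a chain $u^1,\dots,u^r$. Choose $a_i\in\supp(u^i)\setminus\supp(u^{i-1})$, with $u^0=0$, and choose exponents
\[
\alpha<\alpha_r<\alpha'_r<\dots<\alpha_1<\alpha_1'<1\,.
\]
Let $u=\sum_is_iu^i$ with $s_i>0$ and $n^{\alpha_i}\leq s_i^2\leq n^{\alpha_i'}$. Uniformly in these choices, $u_{a_i}=(1+o(1))s_iu^i_{a_i}$. For large $n$ we also have $|u|_\infty^2\leq n$ and $u_{a_i}^2\geq\bg(n)$. Hence $\sigma_{a_i}(u)=\log s_i^2+O(1)$ for each $i$, which gives at least a constant multiple of $(\log n)^r$ scales. \qed

\subsection{Hypotheses that fill the space}\label{app:partition}

Suppose that the closures of the $\cS_i$ cover $\R^K$, as in Best Arm Identification and Thresholding Bandits. Then the rule can only stop with $\hmu(\tau)\in\cS$. Let $\mu\in\cS_i$. For $j\neq i$, choose a closed half-space $H_j$ that contains $\mu$ and is disjoint from $\cS_j$. Its interior misses $\overline{\cS}_j$, so $H_j\subset\bigcup_{l\neq j}\overline{\cS}_l$. Returning $j$ therefore requires $Z_\tau(H_j)$ to reach the threshold.

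All polars of a half-space lie in one half-line, along which $\sigma$ is coordinatewise monotone. So $D_{H_j}(t)\leq1+K\log t$. Theorem~\ref{th:main}(i) and a union bound over $j$ give $\kappa(g)\leq1$ for every $g$. More than one iterated logarithm can thus only be needed when the model restricts the means, as Signed Bandits does.

\section{Deviations Inequality}\label{app:upper}

In the remaining appendices we translate so that $\mu=0\in C$, and we write $C^\circ=C_0^\circ$ and $Z_t=Z_t(C)$. Inequalities that involve only $x$ and $K$ hold because $x\geq x_0$ and $x_0$ is large. Define
\[
\psi_a(w,m)=w\,\hmu_{a,m}-\frac{w^2}{2m}\,,\qquad\Psi_t(u)=\sum_{a=1}^K\psi_a\big(u_a,N_a(t)\big)\,.
\]

\begin{lemma}\label{lem:dual}
(a) For every $u\in C^\circ$ we have $Z_t\geq\Psi_t(u)-1$.

(b) If $Z_t\geq b>0$, there is $u\in\R^K$ with $\sum_au_a^2/N_a(t)=2b$, with $\Psi_t(u)\geq b$, and with $u\cdot\lambda\leq u\cdot\hmu(t)$ for all $\lambda\in C$.
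\end{lemma}

\begin{proof}
We omit the argument $t$. For (a), sum the inequalities $N_a(\hmu_a-\lambda_a)^2/2\geq u_a(\hmu_a-\lambda_a)-u_a^2/(2N_a)$ and use $u\cdot\lambda\leq1$.

For (b), let $\lambda^\star\in C$ attain $Z_t$ and put $u_a=\sqrt{b/Z_t}\,N_a(\hmu_a-\lambda_a^\star)$. Then $\sum_au_a^2/N_a=2b$. By convexity of $C$ and optimality of $\lambda^\star$, every $\lambda\in C$ satisfies
\[
u\cdot(\hmu-\lambda)\geq u\cdot(\hmu-\lambda^\star)=2\sqrt{bZ_t}\geq2b\,.
\]
Taking $\lambda=0$ gives $\Psi_t(u)\geq b$.
\end{proof}

\begin{lemma}\label{lem:tail}
For a fixed $w\in\R^K$, any $b\geq1$ and any sampling rule, $\PP_0(\exists t\geq K:\Psi_t(w)\geq b)\leq b^Ke^{1-b}$.
\end{lemma}

\begin{proof}
The centered Gaussian sequence $(\hmu_{a,m})_m$ has covariance $\min(1/m,1/m')$. It therefore has the law of $(B_{1/m})_m$ for a Brownian motion $B$. The variable $\sup_{s\geq0}(w_aB_s-w_a^2s/2)$ is standard exponential if $w_a\neq0$, and zero otherwise. So $\sum_a\sup_m\psi_a(w_a,m)$ is stochastically dominated by a sum of $K$ independent standard exponential variables. Apply the exponential Markov inequality with parameter $1-1/b$.
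\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Put $b=x+(4K+3)\log x\leq2x$. Let $E$ be the event that $\sqrt m\,|\hmu_{a,m}|\leq x$ for all $a$ and all $m\leq n$. For one arm and one block $2^j\leq m<2^{j+1}$, the maximal inequality for Gaussian random walks bounds the probability of a violation by $2e^{-x^2/4}$. There are at most $1+\log_2n\leq3\log n\leq3\delta e^x$ blocks. Hence
\[
\PP_0(E^c)\leq6K\delta e^{x-x^2/4}\leq\frac{\delta}{2x^2}\,.
\]

Suppose that $E$ holds and that $Z_t\geq b$ for some $t\in[K,n]$. Take $u$ from Lemma~\ref{lem:dual}(b), and write $N_a=N_a(t)$. Then $|u_a|\leq x\sqrt{N_a}$ and $|u_a\hmu_a(t)|\leq x^2$. It follows that
\[
v=\frac{u}{Kx^2}\in C^\circ\qquad\text{and}\qquad|v|_\infty^2\leq t\,.
\]
We round $u$ to a vector $w$, one coordinate at a time.
\begin{itemize}
\item If $u_a^2<N_a/x^2$, set $w_a=0$. In this case $\psi_a(u_a,N_a)\leq|u_a\hmu_a(t)|\leq1$.
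\item Otherwise give $w_a$ the sign of $u_a$, and let $\log w_a^2$ be the largest multiple of $x^{-2}$ that does not exceed $\log u_a^2$. Then $|w_a|\leq|u_a|$ and $|(u_a-w_a)\hmu_a(t)|\leq1$.
\end{itemize}
In both cases $\psi_a$ decreases by at most one, so $\Psi_t(w)\geq b-K$.

In the second case, forced exploration gives $\bg(|v|_\infty^2)\leq\bg(t)\leq N_a\leq x^2u_a^2$. Therefore
\[
\frac{u_a^2}{K^2x^4}\leq\max\{v_a^2,\bg(|v|_\infty^2)\}\leq x^2u_a^2\,,
\]
and so $|\log w_a^2-\sigma_a(v)|\leq5\log x$. Given $\sigma(v)$, each $w_a$ thus has at most $3+20x^2\log x\leq x^3$ possible values. Hence $w$ belongs to a deterministic set of at most $D_C(n)x^{3K}\leq\delta e^xx^{3K}$ vectors. By Lemma~\ref{lem:tail}, the probability that $\Psi_t$ ever reaches $b-K$ at one of them is at most
\[
\delta e^xx^{3K}(2x)^Ke^{1+K-b}=\frac{2^Ke^{K+1}\delta}{x^3}\leq\frac{\delta}{2x^2}\,.\qedhere
\]
\end{proof}

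\section{Proof of Propositions~\ref{prop:search} and~\ref{prop:robin}}\label{app:lower}

\subsection{One random walk}

\begin{lemma}\label{lem:walk}
Let $G$ be a random walk with standard Gaussian steps, and let $x\geq x_0$. Let $m_1,\dots,m_p$ be positive integers with $m_{i+1}\geq e^xm_i$ and $p\leq e^x$, and let $z_1,\dots,z_p\in[0,x]$. Then
\[
\PP\big(\exists i:\ G_{m_i}>\sqrt{2z_im_i}\big)\geq1-\exp\Big(-\frac1x\sum_{i=1}^pe^{-z_i}\Big)-e^{-2x}\,.
\]
\end{lemma}

\begin{proof}
Put $m_0=0$. The variables $\xi_i=(G_{m_i}-G_{m_{i-1}})/\sqrt{m_i-m_{i-1}}$ are independent and standard Gaussian. Outside an event of probability at most $pe^{-x^2/2}\leq e^{-2x}$, we have $G_{m_i}\geq-x\sqrt{m_i}$ for all $i$. In that case $\xi_i\geq\sqrt{2z_i}+1/x$ implies
\[
\frac{G_{m_i}}{\sqrt{m_i}}\geq\Big(\sqrt{2z_i}+\frac1x\Big)\sqrt{1-e^{-x}}-xe^{-x/2}>\sqrt{2z_i}\,.
\]
Integrating the Gaussian density over an interval of length $x^{-1/2}$ gives
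\[
\PP\Big(\xi_i\geq\sqrt{2z_i}+\frac1x\Big)\geq\frac{e^{-(\sqrt{2z_i}+2/\sqrt x)^2/2}}{\sqrt{2\pi x}}\geq\frac{e^{-z_i-3}}{\sqrt{2\pi x}}\geq\frac{e^{-z_i}}{x}\,.
\]
Independence of the $\xi_i$ completes the proof.
\end{proof}

By concavity, $1-e^{-x\delta}\geq4\delta(1-e^{-x/4})$. Since $\delta\geq e^{-x}$ by \eqref{eq:x}, we obtain
\begin{equation}\label{eq:three}
(1-e^{-x\delta}-e^{-2x})(1-2e^{-x})^{K-1}\geq3\delta\,.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:robin}]
Round robin has $N_a(t)\geq\lfloor t/K\rfloor\geq g(t)$ for $t\geq K$. The process $G_m=m\,\nu\cdot\hmu(Km)$ is a standard Gaussian random walk. Since $\nu\cdot\lambda\leq0$ on $C$, we have $Z_{Km}\geq G_m^2/(2m)$ whenever $G_m>0$.

Apply Lemma~\ref{lem:walk} with all levels equal to $z\leq x$, at the times $m_i=\lceil e^x\rceil^{i-1}$ that do not exceed $n/K$. Their number $p$ satisfies
\[
\frac{\log n}{x^2}\leq\max\Big\{1,\frac{\log(n/K)}{x+1}\Big\}\leq p\leq1+\log n\leq e^x\,.
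\]
Hence $pe^{-z}/x\geq x\delta$, and \eqref{eq:three} gives the result.
\end{proof}

\subsection{Search over scales}

We now prove Proposition~\ref{prop:search}. We first select a well separated family of vectors in the polar. The rewards then choose one of these vectors, coordinate by coordinate, together with a count for each arm. Finally we show that a $g$-exploring rule reaches these counts.

\paragraph{Step 1: a separated family.}
Put $\Lambda=x^4$. For each of the $M$ scales, choose a representative $u\in C^\circ\cap[0,\infty)^K$ with $|u|_\infty^2\leq n$, and put $v=e^{-\Lambda}u\in C^\circ$. Call a coordinate $a$ \emph{active} for $v$ if
\[
v_a^2\geq e^{2\Lambda}\,\bg(|v|_\infty^2)\,.
\]
Let $k(v)=\lfloor\log\max(1,|v|_\infty^2)\rfloor$. By \eqref{eq:g}, an active coordinate has $\sigma_a(u)=\lfloor\log v_a^2\rfloor+2\Lambda$. An inactive coordinate has
\[
\bg(e^{k(v)})\leq\max\{u_a^2,\bg(|u|_\infty^2)\}\leq e^{4\Lambda+1}\,\bg(e^{k(v)})\,,
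\]
which leaves at most $4\Lambda+2\leq x^5$ values for $\sigma_a(u)$. Consequently, at most $x^{5K}$ of our vectors share the same active set, the same integers $\lfloor\log v_a^2\rfloor$ on that set, and the same $k(v)$.

In particular, at most $(1+\log n)x^{5K}\leq M/2$ vectors have no active coordinate. We discard them. For each remaining vector a largest coordinate is active, so the integers $\lfloor\log v_a^2\rfloor$ on the active set determine $k(v)$.

The \emph{label} of an active coordinate is $\lfloor x\log v_a^2\rfloor$. Since $x$ is an integer, the label determines $\lfloor\log v_a^2\rfloor$. Classify the remaining vectors by their active set and by the residues of their labels modulo $2x^2$. There are at most $(1+2x^2)^K\leq x^{3K}/2$ classes. Keep a largest class and, within it, keep one vector for each list of labels. We obtain a nonempty family $\cV$ with a common active set $I\neq\emptyset$ and
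\begin{equation}\label{eq:family}
Mx^{-8K}\leq|\cV|\leq M\,.
\end{equation}
Its members have distinct lists of labels. In any one coordinate, two labels are either equal or at least $2x^2$ apart.

\paragraph{Step 2: choosing the counts.}
We treat the arms one after the other, starting with those in $I$. We maintain a set $\cW$ of surviving vectors, initially $\cV$. Put $y_a=\log(1/\delta)$ for the first arm treated and $y_a=0$ for the others.

To treat $a\in I$, split $\cW$ into nonempty parts $\cW_j$ according to the label $j$ of coordinate $a$. Put
\[
q_j=e^{j/x}\,,\qquad z_j=y_a+\log\frac{|\cW|}{|\cW_j|}-2\log x\,.
\]
Then $z_j\leq x$ and $\sum_je^{-z_j}=x^2e^{-y_a}$. For $v\in\cW_j$ we have $q_j\leq v_a^2<e^{1/x}q_j$, and so $q_j\geq e^{2\Lambda-1}$. There are two cases.

\emph{Case 1: all $z_j\geq1$.} Inspect arm $a$ at the counts $\lceil q_j/(2z_j)\rceil$. The count for $j$ lies in $[q_j/(2x),q_j]$, so consecutive counts have ratio at least $e^{2x}/(2x)\geq e^x$. The search succeeds at the first such count $m$ for which $\hmu_{a,m}>\sqrt{2z_j/m}$. We then set $n_a=m$ and replace $\cW$ by $\cW_j$.

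For $v\in\cW_j$ put $\theta=v_a/\sqrt{2z_jm}$. Since $q_j\leq2z_jm\leq q_j+2x$, we have $|\theta-1|\leq1/x$. On success, therefore,
\[
\psi_a(v_a,n_a)\geq z_j(2\theta-\theta^2)=z_j\big(1-(1-\theta)^2\big)\geq z_j-1\,.
\]

\emph{Case 2: some $z_j<1$.} Take the smallest such label $j$, replace $\cW$ by $\cW_j$, and put $q=q_j$. Inspect arm $a$ at the counts $\lceil q\rceil\lceil e^x\rceil^i$ for $1\leq i\leq x^2$. The search succeeds at the first such count $m$ for which $\hmu_{a,m}>0$, and we set $n_a=m$. For $v\in\cW_j$ we have $m\geq v_a^2$, so on success $\psi_a(v_a,n_a)\geq-1\geq z_j-2$.

Once all arms of $I$ have succeeded, a single vector $v$ survives. We treat each arm $a\notin I$ by the inspections of Case~2, with $q=|v|_\infty^2$. On success this gives $\psi_a(v_a,n_a)\geq-1$.

The counts and levels used for an arm depend only on the rewards of the arms treated before it. They are thus independent of its own rewards. At most $\max(M,x^2)\leq e^x$ counts are inspected per arm. By Lemma~\ref{lem:walk}, in every case the search on arm $a$ succeeds with conditional probability at least $1-\exp(-xe^{-y_a})-e^{-2x}$. By \eqref{eq:three}, the event $F$ that all $K$ searches succeed has probability at least $3\delta$.

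On $F$ all the means $\hmu_{a,n_a}$ are positive. The terms $\log(|\cW|/|\cW_j|)$ of the chosen parts add up to $\log|\cV|$. With \eqref{eq:family} we get
\begin{equation}\label{eq:gain}
\sum_{a=1}^K\psi_a(v_a,n_a)\geq\log\frac{|\cV|}{\delta}-2K\log x-2K\geq\log\frac M\delta-11K\log x+1\,.
\end{equation}

Put $T=e^\Lambda|v|_\infty^2\leq n$. For each arm, the number $q$ or $q_j$ attached to its final count lies between $e^{2\Lambda-1}\bg(|v|_\infty^2)$ and $|v|_\infty^2$. By \eqref{eq:g},
\[
\frac{e^{\Lambda-1}}{2x}\,\bg(T)\leq n_a\leq2e^{(x+1)x^2}|v|_\infty^2\,.
\]
Since $\Lambda=x^4$, this yields on $F$
\begin{equation}\label{eq:counts}
g(T)+1\leq n_a\leq T/K\qquad\text{for all }a\,.
\end{equation}

\paragraph{Step 3: the sampling rule.}
After $t\geq K$ rounds, let $m(t)=\min_aN_a(t)$. If $m(t)<g(t)+1$, the next round is \emph{forced}, and we draw a least sampled arm. Otherwise it is \emph{free}, and we draw the first arm, in the order of Step~2, whose search has not succeeded on the rewards observed so far. If there is no such arm, we draw arm~1. This rule depends only on the past.

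We check that it is $g$-exploring. If $t_0=K$, or if round $t_0$ was free, then $m(t_0)\geq g(t_0)+1/2$. Any $K$ consecutive forced rounds raise the minimum count by at least one. After $s$ forced rounds following such a time $t_0$, we therefore have, by \eqref{eq:g},
\[
m(t_0+s)\geq g(t_0)+\frac12+\Big\lfloor\frac sK\Big\rfloor\geq g(t_0)+\frac{s}{2K}\geq g(t_0+s)\,.
\]

Finally, suppose that $F$ holds and put $t^\star=\sum_an_a$. By \eqref{eq:counts}, $K\leq t^\star\leq T\leq n$. We show by induction that $N_a(t)\leq n_a$ for all $a$ and all $t\in[K,t^\star]$. This holds at $t=K$. Suppose that it holds at some $t<t^\star$. A forced round draws an arm with $N_a(t)<g(T)+1\leq n_a$. A free round draws the first arm, in the order of Step~2, with $N_a(t)<n_a$, and such an arm exists because $t<t^\star$. This completes the induction.

It follows that $N_a(t^\star)=n_a$ for every $a$. At time $t^\star$ all empirical means are positive, and Lemma~\ref{lem:dual}(a) together with \eqref{eq:gain} gives
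\[
Z_{t^\star}\geq\Psi_{t^\star}(v)-1\geq\log(M/\delta)-11K\log x\,.
\]
This proves Proposition~\ref{prop:search}. \qed

\end{document}
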